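# Optimal Trade-offs in Best of Both Worlds Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider model selection among $M$ bandit learners with nested policy classes, when high-probability guarantees are required in adversarial and stochastic environments at once. Let $R_1\le\dots\le R_M$ be the complexities of the learners, and let $B_1\le\dots\le B_M$ satisfy $\sum_j R_j^2/B_j\le B_1$. We give a meta-algorithm whose adversarial regret against the $i$-th class is $\widetilde O(B_i\sqrt t)$. If the optimal policy lies in that class and has gap $\Delta$, its pseudo-regret is $\widetilde O((R_M^2+B_i^2)/\Delta)$, and a corruption budget $C$ adds $\widetilde O(B_i\sqrt{C/\Delta})$. This improves both bounds of Pacchiano, Dann and Gentile (2022) by polynomial factors, answers their question about the dependence on $M$ and $R_M$, and removes their extendability assumption. We also prove matching lower bounds. For nested multi-armed bandits with a long horizon and a small failure probability, our method attains every achievable pair of guarantees of this form up to an absolute constant.

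## 1 Introduction

A bandit learner rarely knows whether its rewards are benign, or how large a policy class it needs. Each uncertainty has its own literature.

**Best-of-both-worlds algorithms**, starting with Bubeck and Slivkins (2012), have regret of order $\sqrt t$ against an adversary and polylogarithmic regret in a stochastic environment with a gap.

**Model selection algorithms**, starting with Agarwal et al. (2017), combine base learners for classes $\Pi_1\subseteq\dots\subseteq\Pi_M$. Their regret scales with the complexity $R_{i_\star}$ of the smallest adequate class.

Pacchiano, Dann and Gentile (2022), henceforth PDG, were the first to obtain both properties together. With probability $1-\mathrm{poly}(M)\delta$, their algorithm has adversarial regret and stochastic pseudo-regret of respective orders

$$\Big(M+\ln t+\frac{R_{i_\star}}{R_1}\sqrt{i_\star}\Big)R_{i_\star}\sqrt{t(\ln t+i_\star)\ln\frac t\delta}, \tag{1}$$

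$$\frac{R_M^2}{\Delta}\ln t\,\ln\frac t\delta+\frac{M^2i_\star R_{i_\star}^2R_M^2}{R_1^2\,\Delta}\ln^2\frac{MR_M}{\Delta\delta}. \tag{2}$$

To our knowledge these are still the best bounds for the problem. PDG ask whether the polynomial dependence on $M$ and $R_M$ can be reduced.

We show that it can. One tuning of our algorithm achieves, with probability $1-\delta$, the orders

$$\Big(MR_1+\frac{R_{i_\star}^2}{R_1}\Big)\sqrt{t\ln\frac t\delta}, \tag{3}$$

$$\frac{R_M^2}{\Delta}\ln t\,\ln\frac t\delta+\frac1\Delta\Big(MR_1+\frac{R_{i_\star}^2}{R_1}\Big)^2\ln\frac{MR_{i_\star}}{\Delta\delta}. \tag{4}$$

The largest class no longer appears in the second stochastic term. If $R_i^2$ is proportional to a dimension $d_i=2^i$, the factor $M^2i_\star d_{i_\star}d_M$ in (2) becomes $M^2+d_{i_\star}^2$. Another tuning removes $M$ from both bounds. Our results go further in four respects.

- **Weaker assumptions.** Base learners need not accept extra actions. Apart from one auxiliary learner, which PDG also use, only the learner we compete with has to satisfy a regret bound.
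- **Every class at once.** We bound the regret against $\Pi_i$ even when the best policy lies outside it.
- **Corruption.** The stochastic bound degrades with the square root of an unknown corruption budget.
- **Optimality.** For nested multi-armed bandits, the trade-off we obtain is tight up to constants, including the product $\ln t\,\ln(1/\delta)$.

The algorithm never tests whether the environment is stochastic. It keeps a *credit*, a lower confidence bound on its lead over all policies other than one candidate. It follows the candidate while the credit lasts, and it explores less as the credit grows.

**Related work.** The condition on $(B_i)$ is a weighted form of the Pareto frontier that Lattimore (2015) found for stochastic bandits. Marinov and Zimmert (2021) obtain a one-parameter family of such trade-offs for adversarial model selection. Their bounds hold in expectation, carry a factor $\sqrt M$, and are not gap-dependent. Our selection routine uses the negative-regret principle of Agarwal et al. (2017), in the form of bonuses added to a Tsallis potential, as in Foster et al. (2020). Lee et al. (2020) use negative regret to absorb the variance of importance-weighted estimates, as we do.

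Playing a frequently chosen candidate against a learner for the remaining policies appears in Wei et al. (2022), PDG, and Dann et al. (2023). The last paper gives a black-box reduction with $O(\ln T)$ stochastic regret and square-root dependence on corruption. It treats a single class and bounds expected pseudo-regret. With high-probability adversarial guarantees a second logarithm is unavoidable, by Auer and Chiang (2016) and our Theorem 3. Lee et al. (2021) give high-probability best-of-both-worlds bounds for a single linear class.

Auer and Chiang (2016) also use past negative regret to pay for less frequent tests, and our credit develops that idea. Hu et al. (2026) use related accounting to protect a fixed baseline in semi-bandits, in expectation.

## 2 Problem Setting and Assumptions

Let $\mathcal F_{t-1}$ contain everything that happened before round $t$, including the learner's internal randomness. Round $t$ proceeds as follows.

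1. The learner picks a policy $\pi_t$, which maps contexts to distributions over actions.
2. The environment picks a context $x_t$ and a reward function $r_t$ with values in $[0,1]$. These may depend on $\mathcal F_{t-1}$, but not on the learner's fresh randomness in round $t$.
3. The learner sees $x_t$, plays $a_t\sim\pi_t(\cdot\mid x_t)$, and observes $r_t(a_t,x_t)$.

Write $r_t(\pi)=\mathbb E_{a\sim\pi(\cdot\mid x_t)}r_t(a,x_t)$ and $\mu_t(\pi)=\mathbb E[r_t(\pi)\mid\mathcal F_{t-1}]$. The regret against a class $\Pi'$ is
$$\mathrm{Reg}(t,\Pi')=\sup_{\pi\in\Pi'}\sum_{s\le t}\big(r_s(\pi)-r_s(a_s,x_s)\big).$$

We are given classes $\Pi_1\subseteq\dots\subseteq\Pi_M$ with $|\Pi_M|\ge2$. Base learner $\mathbb A_i$ proposes policies in $\Pi_i$ and has a known complexity $R_i$, where $1\le R_1\le\dots\le R_M$.

The environment has *gap $\Delta\in(0,1]$ at $\pi_\star\in\Pi_M$ with corruption $C$* if there are $c_t\ge0$ with $\sum_tc_t\le C$ such that, almost surely,
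$$\mu_t(\pi_\star)-\mu_t(\pi)\ge\Delta-c_t\qquad\text{for all }t\text{ and all }\pi\in\Pi_M\setminus\{\pi_\star\}.$$
We then set $\mathrm{PseudoReg}(t)=\sum_{s\le t}(\mu_s(\pi_\star)-\mu_s(\pi_s))$. This is the corrupted regime of Dann et al. (2023). The i.i.d. setting of PDG is a special case with $C=0$.

**Stability.** Fix $\delta\in(0,1/2]$ and $\gamma\in\{0,1\}$. A *run* of a learner with parameters $(T,\rho,L)$ starts a fresh copy at a stopping time and abandons it at a stopping time at most $T$ rounds later. In each round the copy proposes a policy before seeing $x_t$ and draws an action $a'_t$ from it. It then receives $b_t$ and $b_tr_t(a'_t,x_t)/\rho$. The *feedback coin* $b_t\sim\mathrm{Ber}(\rho)$ is independent of the past, of $(x_t,r_t)$, and of the proposal. When $b_t=1$, the action $a_t'$ is the one played. A *prefix* is an initial segment of rounds.

**Definition 1.** A learner is *$R$-stable against $\Pi'$* in an environment if the following holds for every run with $L\ge\ln(T^\gamma/\delta)$. Conditionally on the past, with probability at least $1-e^{-L}$, every prefix of the run and every $\pi\in\Pi'$ satisfy
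$$\sum_t\big(r_t(\pi)-r_t(a'_t,x_t)\big)\le R\sqrt{TL/\rho}.$$

PDG assume *h-stability*, which they invoke after each restart. It gives regret $O(R\sqrt{(n/\rho)\ln(n/\delta')})$ on all prefixes of length $n$, with probability $1-\delta'$. Taking $\delta'=e^{-L}$ shows that an h-stable learner is $O(R)$-stable with $\gamma=1$. Learners tuned to the horizon can have $\gamma=0$; see Appendix B.

**Assumption 1.** For each $\hat\pi\in\Pi_M$ we have a learner $\mathbb A^{-\hat\pi}$ that proposes policies in $\Pi_M\setminus\{\hat\pi\}$ and is $R_M$-stable against that class.

This is the learner that PDG call $\mathbb A_{M+1}$. We do not need their extendability condition.

### 2.1 Regret profiles

A small regret against one class forces a larger regret against the others, so we let the user choose the trade-off.

**Definition 2.** A *profile* is a sequence $0<B_1\le\dots\le B_M$ with $\sum_{j=1}^MR_j^2/B_j\le B_1$.

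Every profile satisfies $B_j\ge R_j\ge1$. Three examples are
$$\text{(a) } B_i=MR_1+\frac{R_i^2}{R_1},\qquad \text{(b) } B_i=2i\ln^2(ei)\frac{R_i^2}{R_1},\qquad \text{(c) } B_i=\max\Big\{B,\frac{MR_i^2}{B}\Big\}\ \ (B>0).$$
For (b), use $\sum_{i\ge1}1/(i\ln^2(ei))\le2$. Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

## 3 Adversarial Model Selection Using Regret Profiles

Our first routine, Select, runs for at most $T$ rounds. It sees its reward only when an external fair coin $f_t$ equals one, which leaves room for the exploration added in Section 4. The coin is independent of the past, of $(x_t,r_t)$, and of all of Select's draws in round $t$.

Select also receives a candidate policy $\hat\pi$. Let $\mathbb A_0$ be the learner that always proposes $\hat\pi$. By Lemma 12 it is $1$-stable against $\{\hat\pi\}$. Put $R_0=1$, $B_0=B_1$, and
$$\sigma=\sqrt{TL},\qquad h_j=20R_j\sigma,\qquad H_j=20B_j\sigma\qquad(0\le j\le M).$$

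**Sampling from a potential.** Select keeps a score $\theta_j$ for each learner. Define
$$\Phi(\theta)=\min\Big\{\nu+\sum_{j=0}^M\frac{h_j^2}{\nu-\theta_j}\ :\ \nu\ge0,\ \nu>\max_j\theta_j\Big\}.$$
At the unique minimizer $\nu$, set $W_j=\nu-\theta_j$, $w_j=h_j^2/W_j^2$ and $q_j=w_j/\sum_lw_l$. The derivative in $\nu$ is nonnegative there, so $\sum_jw_j\le1$. Consequently
$$q_j\ge w_j,\qquad W_j\ge h_j,\qquad \Phi(\theta)\ge\theta_j,\qquad \Phi(\theta)\ge\sum_j h_j^2/W_j. \tag{5}$$
The last inequality comes from the constraint $\nu\ge0$. It lets us bound the variance of an update by the potential itself, with no factor depending on $M$.

**Boosting and restarting.** Stability only covers a constant feedback rate. When a learner's weight becomes too small to sustain its rate, we restart it at a lower rate and raise its score. We call this a *boost*.

> **Algorithm 1: Select$(T,L,\hat\pi)$**
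>
> Set $\theta_j=-H_j$ and $D_j=H_j$. At all times let $\rho_j=h_j^2/(2D_j^2)$. Start a run of each $\mathbb A_j$ with parameters $(T,\rho_j,L)$. In each round $t$:
>
> 1. While some $j$ has $W_j>D_j$: add $D_j/2$ to $\theta_j$, double $D_j$, start a new run of $\mathbb A_j$ with the new $\rho_j$, and recompute $W$.
> 2. Draw $J_t\sim q$. Propose the policy and action of $\mathbb A_{J_t}$. Let $y_t$ be the reward of that action, which is observed if $f_t=1$.
> 3. Add $\xi_{t,j}=2f_t(1-y_t)\big(1-\mathbf 1\{J_t=j\}/q_j\big)$ to each $\theta_j$.
> 4. Give $\mathbb A_j$ the feedback coin $f_t\,\mathbf 1\{J_t=j\}\,\omega_{t,j}$, with an independent $\omega_{t,j}\sim\mathrm{Ber}(2\rho_j/q_j)$.

After step 1 we have $q_j\ge w_j\ge2\rho_j$. Step 4 is therefore well defined, and its coin has mean exactly $\rho_j$. Appendix C proves the following guarantee.

**Theorem 1.** Let $T=2^k$ and $L\ge\max\{1,\ln(T^\gamma/\delta)\}$. Fix $j\in\{0,\dots,M\}$ such that $\mathbb A_j$ is $R_j$-stable against $\Pi'$. Conditionally on the past, with probability at least $1-(2k+1)e^{-L}$, every prefix of Select and every $\pi\in\Pi'$ satisfy
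$$\sum_t\big(r_t(\pi)-y_t\big)\le160B_j\sigma .$$

## 4 Model Selection with Optimal Best of Both Worlds Guarantees

Our main result concerns Algorithm 2 below. Let
$$\Lambda(t)=\ln\frac{e\,t^\gamma\ln(et)}{\delta}.$$

**Theorem 2.** Let Assumption 1 hold and run Algorithm 2 with any profile $(B_j)$. Fix $i\in[M]$ and $\Pi'\subseteq\Pi_M$ such that $\mathbb A_i$ is $R_i$-stable against $\Pi'$. With probability at least $1-\delta$, both of the following hold for all $t\ge1$. The regret satisfies
$$\mathrm{Reg}(t,\Pi')=O\Big(B_i\sqrt{t\,\Lambda(t)}\Big).$$
If the environment has gap $\Delta$ at $\pi_\star\in\Pi'$ with corruption $C$, then
$$\mathrm{PseudoReg}(t)=O\bigg(\frac{R_M^2}{\Delta}\ln(et)\,\Lambda(t)+\frac{B_i^2\Lambda_\star}{\Delta}+B_i\sqrt{\frac{C\Lambda_\star}{\Delta}}\bigg),$$
where $\Lambda_\star=\Lambda(\min\{t,t_\star\})$ and $t_\star=B_i^2/\Delta^2+C/\Delta$.

The algorithm does not know $i$, $\Pi'$, $\Delta$, $C$ or the horizon.

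Under the assumptions of PDG we may take $\gamma=1$, $i=i_\star$ and $\Pi'=\Pi_M$. Profile (a) then gives (3) and (4). Their bounds use the complexities of extended policy classes. Ours may use the same numbers, because stability is preserved when $R$ increases.

Profile (b) gives bounds that do not involve $M$. Profile (c) gives the trade-off of Marinov and Zimmert (2021), now with high probability and with a stochastic guarantee. If each $\mathbb A_i$ is stable against its own class, a union bound controls the regret against all the $\Pi_i$ simultaneously.

Appendix A shows that the profile condition and the first two stochastic terms are all necessary for nested multi-armed bandits.

### 4.1 Earning credit

Epoch $k\ge0$ consists of the $T_k=2^k$ rounds $T_k,\dots,2T_k-1$. Set
$$L_k=\ln\frac{16(k+1)^3T_k^\gamma}{\delta},\qquad \sigma_k=\sqrt{T_kL_k},\qquad F_k=4096\max\Big\{B_1,\frac{R_M^2}{B_1}\Big\}\sigma_k .$$

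Most rounds go to an *incumbent*, which is either the candidate $\hat\pi_k$ or a copy of Select. The rest go to a *challenger*, a run of $\mathbb A^{-\hat\pi_k}$. Both propose a policy and an action in every round. We write $y_t$ and $z_t$ for the rewards of the incumbent's and the challenger's actions.

An epoch is divided into *stages* whose scales $D$ double. Within a stage, $Z$ estimates the incumbent's lead over the challenger. The exploration rate is chosen so that the estimation error and the challenger's regret total at most $D/8$. Thus $Z-D/8$ is a certified lead over every policy except $\hat\pi_k$. The credit $S$ accumulates these leads.

> **Algorithm 2: Credit$(\delta,(B_j))$**
>
> Set $S=0$. For each epoch $k=0,1,\dots$:
>
> 1. Let $\hat\pi_k$ be a most frequently played policy so far ($\hat\pi_0\in\Pi_M$ is arbitrary). If $S<0$ or the candidate has changed, set $S=0$. Call the resulting value $S_k$.
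> 2. If $F_k>T_k$, follow a fresh Select$(T_k,L_k,\hat\pi_k)$ for the whole epoch, with independent fair coins, and go to the next epoch.
> 3. Otherwise make $\hat\pi_k$ the incumbent, set $D=\max\{F_k,S_k\}$, and open a stage. In each round $t$ of the epoch:
>    - If $Z\ge D$, double $D$ and open a stage.
>    - If $S<0$ and Select is not yet running, make a fresh Select$(T_k,L_k,\hat\pi_k)$ the incumbent for the rest of the epoch.
>    - Draw $u_t$ uniformly from $[0,1]$. The challenger's coin is $b_t=\mathbf 1\{u_t\le\rho\}$, and Select's coin is $f_t=\mathbf 1\{u_t>1/2\}$.
>    - Follow the challenger if $b_t=1$ and the incumbent otherwise.
>    - Add $\zeta_t=\frac{1-b_t}{1-\rho}\,y_t-\frac{b_t}{\rho}\,z_t$ to both $Z$ and $S$.
>
> *To open a stage:* set $Z=0$, subtract $D/8$ from $S$, set $\rho=(32R_M\sigma_k/D)^2$, and start a new challenger run with parameters $(T_k,\rho,L_k)$.

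### 4.2 Spending credit

Against an adversary, following the candidate can lose only a lead that was earned earlier. These gains and losses cancel across epochs. Once the credit is exhausted, Theorem 1 takes over.

In the presence of a gap, the candidate becomes $\pi_\star$ after $\widetilde O(t_\star)$ rounds. From then on Select competes with $\pi_\star$ at rate $B_1$, whichever class contains it. This is what separates $B_i$ from $R_M$ in the bound.

Later, each epoch ends with credit $\Omega(\Delta T_k)$. The next epoch then never calls Select, and its exploration costs $O(R_M^2\sigma_{k+1}^2/S_{k+1})=O(R_M^2L_{k+1}/\Delta)$. Corruption can interrupt this pattern only while $\Delta T_k=O(C)$. The full proof is in Appendix D.

## 5 Conclusions

We have given a meta-algorithm that attains any regret profile with high probability. In stochastic environments it pays additively for finding the optimal policy and for monitoring the largest class. For nested multi-armed bandits, its guarantees are the best possible up to constants in the regime of Corollary 4.

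Like PDG, we need a unique optimal policy and the ability to remove one policy from the largest class. Our lower bounds rule out improvements for general stable learners, but particular policy classes may allow better rates. We have not tried to optimize the constants.

## Appendix A. Lower Bounds for Nested Multi-Armed Bandits

Let $\Pi_i$ consist of the arms $1,\dots,K_i$, where $K_0=1$ and $K_i\ge2K_{i-1}$. Write $K=K_M$. Fix a horizon $T$, and assume $\lambda:=\ln(1/\delta)\ge20$.

Let $B$ and $U$ be nondecreasing sequences in $[1,\infty)$. An algorithm, which may know $T$ and $\delta$, *achieves* $(B,U)$ if the following hold for each $i\in[M]$.

- **(A)** In every environment, with probability at least $1-\delta$, $\mathrm{Reg}(t,\Pi_i)\le B_i\sqrt{t\lambda}$ for all $t\le T$.
- **(S)** For every $\Delta$ and every i.i.d. environment with gap $\Delta$ at an arm of $\Pi_i$, with probability at least $1-\delta$, $\mathrm{PseudoReg}(T)\le U_i^2\lambda/\Delta$.

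**Theorem 3.** Suppose an algorithm achieves $(B,U)$ and $T\ge2^{10}B_M^2\lambda$.

(i) We have $\displaystyle\sum_{i=1}^M\frac{K_i}{\min\{B_i,U_i\}}\le16000B_1$.

(ii) Let $0<\Delta\le1/4$. On the Bernoulli instance with means $(\frac12,\frac12-\Delta,\dots,\frac12-\Delta)$, with probability at least $3/4$,
$$\mathrm{PseudoReg}(T)\ge\frac{(K-1)\lambda}{400\Delta}\Big\lfloor\log_8\frac{\Delta^2T}{9B_M^2\lambda}\Big\rfloor .$$

Here $R_i^2$ is of order $K_i$, and (i) forces $U_i^2=\Omega(K_i^2/B_1^2)$. The fourth power of $R_{i_\star}$ in (4) is therefore necessary. In fact the whole trade-off is determined.

**Corollary 4.** Suppose also that $\delta\le\min\{1/(K+2),\,1/\ln(eT)\}$ and $T\ge(2^{10}B_M^2\lambda)^2$. If any algorithm achieves $(B,U)$, then Algorithm 2, with the learners of Appendix B and a suitable profile, achieves $(cB,cU)$ for an absolute constant $c$.

The instances for (i) follow Lattimore (2015), and those for (ii) follow Auer and Chiang (2016). One lemma handles both.

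Let $P$ be the Bernoulli instance in which arm 1 has mean $\frac12$ and each arm $a\ge2$ has mean $\frac12-\epsilon_a$, with $\epsilon_a\in(0,\frac14]$. For an interval $I\subseteq[T]$, let $Q_{a,I}$ change the mean of arm $a$ to $\frac12+\epsilon_a$ during $I$. Let $E_{a,I}$ be the event that arm $a$ is pulled at most $n_a=\lambda/(200\epsilon_a^2)$ times during $I$.

**Lemma 5.** Let $\mathcal C$ be a family of pairs $(a,I)$ in which intervals attached to the same arm are disjoint. Suppose $Q_{a,I}(E_{a,I})\le2\delta$ for every pair. Then under $P$, with probability at least $3/4$,
$$\mathrm{PseudoReg}(T)\ge\sum_{(a,I)\in\mathcal C}\frac{\lambda}{400\epsilon_a}.$$

*Proof.* Fix a pair and drop the subscripts. The event $E$ is determined by the first $\lfloor n\rfloor$ rewards drawn from arm $a$ during $I$, together with independent randomness that has the same law under $P$ and $Q$. By data processing,
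$$\mathrm{kl}\big(P(E),Q(E)\big)\le n\cdot2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le16n\epsilon^2=0.08\lambda .$$
Since $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$, we get $P(E)\le(0.08\lambda+\ln2)/(\lambda-\ln2)\le1/8$.

Give the pair $(a,I)$ weight $\epsilon_an_a$. By Markov's inequality, with probability at least $3/4$ the pairs whose event occurs carry at most half the total weight. Every other pair contributes at least its weight to the pseudo-regret. ∎

*Proof of Theorem 3.* By Lemma 12, for a fixed arm $a\in\Pi_i$ and a fixed time $t$, with probability at least $1-\delta$,
$$\sum_{s\le t}\big(\mu_s(a)-\mu_s(a_s)\big)\le\mathrm{Reg}(t,\Pi_i)+\sqrt{2t\lambda}. \tag{6}$$

(i) Let $V_i=\min\{B_i,U_i\}$. For $K_{i-1}<a\le K_i$ put $\epsilon_a=8V_i\sqrt{\lambda/T}\le1/4$, and take $I=[T]$. Then $n_a\le T/2$.

The instance $Q_{a,I}$ is i.i.d. with gap $\epsilon_a$ at $a\in\Pi_i$. On $E_{a,I}$ its pseudo-regret is at least $\epsilon_aT/2=4V_i\sqrt{T\lambda}$. If $V_i=U_i$, this exceeds the bound $U_i\sqrt{T\lambda}/8$ in (S). If $V_i=B_i$, then (6) or the bound in (A) fails. In both cases $Q_{a,I}(E_{a,I})\le2\delta$.

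Since $K_i-K_{i-1}\ge K_i/2$, Lemma 5 shows that under $P$, with probability at least $3/4$,
$$\mathrm{PseudoReg}(T)\ge\frac{\sqrt{T\lambda}}{6400}\sum_i\frac{K_i}{V_i}.$$
By (A) and (6) for arm 1, the left side is at most $(1+\sqrt2)B_1\sqrt{T\lambda}$ with probability at least $1-2\delta$. The two events intersect, which proves (i).

(ii) Take $\epsilon_a=\Delta$ and $s_0=\lceil8B_M^2\lambda/\Delta^2\rceil\le9B_M^2\lambda/\Delta^2$. Use all arms $a\ge2$ and all intervals $I=(s,8s]\subseteq[T]$ with $s=8^ms_0$, $m\ge0$. Then $n_a\le s$.

Under $Q_{a,I}$, on $E_{a,I}$, the left side of (6) at $t=8s$ is at least
$$-\Delta s+6\Delta s\ge\Delta t/2\ge4B_M\sqrt{t\lambda}.$$
So (6) or the bound in (A) fails for $i=M$, and $Q_{a,I}(E_{a,I})\le2\delta$. Lemma 5 gives the claim. ∎

*Proof of Corollary 4.* By Proposition 6 we may take $\gamma=0$ and $R_i=10\sqrt{K_i}$. For $t\le T$ we then have $\Lambda(t)\le3\lambda$. Theorem 3(ii) with $\Delta=1/4$, together with (S), gives $U_1^2=\Omega(K\ln T)$.

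Let $V_i=\min\{B_i,U_i\}$. If $V_1=B_1$, Theorem 3(i) gives $\sum_iK_i/V_i=O(V_1)$. If $V_1=U_1$, then $\sum_iK_i/V_i\le2K/U_1=O(V_1)$ as well. Hence a constant multiple of $V$ is a profile.

Apply Theorem 2 with this profile and $\Pi'=\Pi_i$. The regret is $O(V_i\sqrt{t\lambda})=O(B_i\sqrt{t\lambda})$. The pseudo-regret is $O((K\ln T+V_i^2)\lambda/\Delta)=O(U_i^2\lambda/\Delta)$. ∎

## Appendix B. Examples of Stable Learners

Every h-stable learner fits Definition 1 with $\gamma=1$. For $\gamma=0$ we adapt the implicit-exploration analysis of Neu (2015).

**Proposition 6.** For a finite class $\Pi$ over $K$ actions, there is a learner that is $R$-stable against $\Pi$ in every environment, with $\gamma=0$ and
$$R=7\sqrt{K\Big(1+\frac{\ln(|\Pi|+2)}{\ln(1/\delta)}\Big)}.$$

Applying this to $\Pi_M\setminus\{\hat\pi\}$ verifies Assumption 1. For a class of $K_i$ arms we restrict the action set to those arms, so $R\le10\sqrt{K_i}$ whenever $\delta\le1/(K_i+2)$.

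*Proof.* Let $L'=L+\ln(|\Pi|+2)$. It suffices to bound the regret by $7\sqrt{KTL'/\rho}$. This is trivial unless $\rho T\ge L'$, which we assume. Put $\eta=\sqrt{\rho L'/(KT)}$ and $\ell_t(a)=1-r_t(a,x_t)$.

The learner draws a policy from $p_t(\pi)\propto\exp(-\eta\sum_{s<t}\tilde\ell_s(\pi))$, where
$$P_t(a)=\sum_\pi p_t(\pi)\pi(a\mid x_t),\qquad \tilde\ell_t(a)=\frac{b_t\mathbf 1\{a'_t=a\}\ell_t(a)}{\rho P_t(a)+\eta},\qquad \tilde\ell_t(\pi)=\sum_a\pi(a\mid x_t)\tilde\ell_t(a).$$
Let $\Gamma_t=\sum_a\tilde\ell_t(a)$. A direct calculation and Jensen's inequality give
$$\sum_\pi p_t(\pi)\tilde\ell_t(\pi)=\frac{b_t\ell_t(a'_t)-\eta\Gamma_t}{\rho},\qquad \sum_\pi p_t(\pi)\tilde\ell_t(\pi)^2\le\frac{\Gamma_t}{\rho}.$$
For nonnegative losses, exponential weights has regret at most $\ln|\Pi|/\eta$ plus $\eta/2$ times the sum of these second moments. So on every prefix,
$$\sum_t\frac{b_t\ell_t(a'_t)}{\rho}\le\sum_t\tilde\ell_t(\pi)+\frac{L'}{\eta}+\frac{3\eta}{2\rho}\sum_t\Gamma_t. \tag{7}$$

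Let $\hat\ell_t$ be $\tilde\ell_t$ without the $\eta$ in the denominator. From $u/(1+u)\le\ln(1+u)$ we get $\eta\tilde\ell_t(a)\le\ln(1+\eta\hat\ell_t(a))$. At most one coordinate is nonzero, so for $\alpha_t\in[0,1]^K$ determined by $x_t$,
$$\mathbb E\big[e^{\eta\langle\alpha_t,\tilde\ell_t\rangle}\mid\mathcal F_{t-1},x_t,r_t\big]\le1+\eta\langle\alpha_t,\ell_t\rangle\le e^{\eta\langle\alpha_t,\ell_t\rangle}.$$
By Ville's inequality, $\sum_t\langle\alpha_t,\tilde\ell_t-\ell_t\rangle\le L'/\eta$ on all prefixes, except with probability $e^{-L'}$. We use this with $\alpha_t=\pi(\cdot\mid x_t)$ for each $\pi$, and with $\alpha_t\equiv1$.

Lemma 11 also gives $\sum_t\ell_t(a'_t)(1-b_t/\rho)\le2\sqrt{TL'/\rho}$, except with probability $e^{-L'}$. The total failure probability is at most $e^{-L}$. Substituting in (7), the regret is at most
$$\frac{2L'}{\eta}+\frac{3\eta KT}{2\rho}+\frac{3L'}{2\rho}+2\sqrt{\frac{TL'}{\rho}}\le7\sqrt{\frac{KTL'}{\rho}}.\qquad∎$$

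## Appendix C. Analysis of Select

We prove Theorem 1. The claim is trivial if $L>T$, so assume $L\le T$, which gives $L\le\sigma$. In this appendix $\mathbb E_t$ conditions on the past, on $(x_t,r_t)$, and on the proposals of all base learners. It averages over $J_t$ and $f_t$.

### C.1 The potential stays small

Definition 2, with $R_0=1$ and $B_0=B_1\ge1$, gives
$$\sum_{j=0}^M h_j^2/H_j=20\sigma\sum_{j=0}^MR_j^2/B_j\le2H_1 .$$
Taking $\nu=0$ shows that the initial potential is at most $2H_1$.

**Boosts.** A boost of $j$ occurs when $W_j>D_j$. If we keep $\nu$ fixed, $W_j$ drops to $W_j-D_j/2>W_j/2$. So $\nu$ stays feasible, and $\Phi$ rises by at most $h_j^2/W_j\le h_j^2/D_j$. Since $D_j$ doubles each time, all boosts together add at most $2\sum_jh_j^2/H_j\le4H_1$.

This also shows that the loop in step 1 terminates. During the loop $\nu\le\Phi$ is bounded and the scores only increase, so every $W_j$ is bounded. Each iteration doubles some $D_j$.

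**Updates.** We have $\xi_{t,j}\le2$ and $W_j\ge20$, so $\nu$ stays feasible in step 3. Moreover,
$$\frac{h_j^2}{W_j-\xi_{t,j}}=\frac{h_j^2}{W_j}+w_j\xi_{t,j}+\frac{w_j\xi_{t,j}^2}{W_j-\xi_{t,j}},$$
and $\sum_jw_j\xi_{t,j}=0$ because $q\propto w$. Hence the update raises $\Phi$ by at most
$$Y_t=\sum_j\frac{w_j\xi_{t,j}^2}{W_j-\xi_{t,j}}\ge0 .$$
Each term with $j\ne J_t$ is at most $w_j$. For $j=J_t$ we have $\xi_{t,j}\le0$, so that term is at most $w_j|\xi_{t,j}|\le2w_j/q_j\le2$. Thus $Y_t\le3$.

Next, $\mathbb E_t\xi_{t,j}^2\le2/q_j$ and $W_j-\xi_{t,j}\ge W_j/2$. Using (5) and $h_j^2\ge400T$,
$$\mathbb E_tY_t\le4\sum_j\frac1{W_j}\le\frac{\Phi(\theta)}{100T}.$$
Apply Lemma 11 with $\eta=1/3$, and use $Y_t^2\le3Y_t$. Except with probability $e^{-L}$, all prefixes satisfy $\sum Y_t\le2\sum\mathbb E_tY_t+3L$. The largest value $\Phi^*$ taken by the potential then obeys $\Phi^*\le6H_1+3L+\Phi^*/50$. Since $L\le H_1/20$,
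$$\Phi^*\le6.5H_1. \tag{8}$$

### C.2 Boosts pay for the base learner

Let $y_t^j$ be the reward of the action proposed by $\mathbb A_j$. Consider a run of $\mathbb A_j$ during which $D_j=D\le4T$. There are at most $k$ such runs, since $D\ge20$ and $D$ doubles. For each of them,
$$\rho_jT\ge L,\qquad \sqrt{TL/\rho_j}=\frac{\sqrt2\,D}{20R_j}.$$

Let $X_t=1-y_t-\xi_{t,j}$, so that $\mathbb E_tX_t=1-y_t^j$. On the event $\{f_t=1,J_t=j\}$, which has probability $q_j/2$, we have $0\le X_t\le2/q_j-1$. Otherwise $|X_t|\le1$. It follows that $X_t\le1/\rho_j$ and $\mathbb E_tX_t^2\le2/q_j\le1/\rho_j$. Lemma 11 gives
$$\sum_t(y_t^j-y_t-\xi_{t,j})\le2\sqrt{TL/\rho_j}.$$
Now add the stability bound. Except with probability $2e^{-L}$, every prefix of the run and every $\pi\in\Pi'$ satisfy
$$\sum_t\big(r_t(\pi)-y_t\big)\le\sum_t\xi_{t,j}+\frac{3\sqrt2}{20}D\le\sum_t\xi_{t,j}+\frac D4. \tag{9}$$

Assume (8), and assume (9) for all these runs. This fails with probability at most $(2k+1)e^{-L}$. At any moment when $D_j=D$, the earlier boosts of $j$ total $(D-H_j)/2$. With the sum running from the start of Select,
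$$\theta_j=-H_j+\sum_t\xi_{t,j}+\frac{D-H_j}{2}.$$
If $D\le4T$, summing (9) over the runs bounds the regret so far by
$$\sum_t\xi_{t,j}+\frac D2=\theta_j+\frac32H_j\le\Phi^*+\frac32H_j\le8H_j=160B_j\sigma .$$

Finally, consider the first moment at which $D_j=D>4T$, if there is one. The earlier runs contribute at most $\sum_t\xi_{t,j}+D/4$, and any set of later rounds contributes at most $T\le D/4$. The same display, evaluated at that moment, therefore bounds every longer prefix. ∎

## Appendix D. Analysis of Credit

We prove Theorem 2. Since $L_k\le L_{k+1}\le L_k+\ln16\le2L_k$,
$$\sqrt2\,\sigma_k\le\sigma_{k+1}\le2\sigma_k,\qquad \sum_{l\le k}\sigma_l\le3.5\,\sigma_k. \tag{10}$$
Also $L_k=O(\Lambda(T_k))$.

Call an epoch *monitored* if $F_k\le T_k$. By (10), the unmonitored epochs come first, and $S=0$ throughout them. In those epochs we regard Select as the incumbent and set $b_t=0$.

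Let $\pi_t^{\rm in}$ and $\pi_t^{\rm ch}$ be the policies proposed by the incumbent and the challenger, and put $g_t=\mu_t(\pi_t^{\rm in})-\mu_t(\pi_t^{\rm ch})$. The algorithm's regret is the incumbent's regret plus $\sum b_t(y_t-z_t)$. Its pseudo-regret is the incumbent's pseudo-regret plus $\sum b_tg_t$. We drop the index $k$ when the epoch is fixed.

### D.1 A single stage

**Lemma 7.** A monitored epoch $k$ has at most $k$ stages, each with $\rho\le1/2$. For each stage, except with conditional probability $5e^{-L}$, the following hold on every prefix.

(a) $\big|Z-\sum(y_t-z_t)\big|\le3D/32$, and $\sum(y_t-z_t)\le5D/4$.

(b) $\sum(r_t(\pi)-y_t)\le D/8-Z$ for all $\pi\in\Pi_M\setminus\{\hat\pi_k\}$.

(c) $\sum b_t(y_t-z_t)\le2\rho D$ and $\sum b_tg_t\le2\rho D$.

*Proof.* We have $D\ge F\ge4096R_M\sigma$, so $\rho\le1/2$ and $\zeta_t\le2$. Hence $S_k\le2T$ and $Z\le2T$. The first scale is at most $2T$, and a scale is doubled only when $D\le Z$. So $4096\le D\le4T$, which bounds the number of stages. It also gives $\rho T\ge L$. By the definition of $\rho$,
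$$\sqrt{TL/\rho}=\frac{D}{32R_M}\le\frac D{32}.$$

Given $y_t$ and $z_t$, the variable $\zeta_t$ has mean $y_t-z_t$, absolute value at most $1/\rho$, and second moment at most $2/\rho$. Lemma 11 applied to $\pm\zeta_t$ gives the first part of (a). The second part follows because $Z\le D+2$.

Assumption 1 gives $\sum(r_t(\pi)-z_t)\le D/32$. Combining this with (a) proves (b).

For (c), apply Lemma 11 to $b_t(y_t-z_t)$, with $\beta=1$ and $v=\rho$:
$$\sum b_t(y_t-z_t)\le\rho\sum(y_t-z_t)+\frac{\rho D}{16}\le\frac{21}{16}\rho D .$$
Given the past and the two proposed policies, $b_t(g_t-y_t+z_t)$ has mean zero. Lemma 11 with $\beta=2$ and $v=4\rho$ bounds its sum by $\rho D/8$. This proves (c). We have used five events, each failing with probability at most $e^{-L}$. ∎

Sum (c) over the doubling scales, starting from $D^{(0)}=\max\{F_k,S_k\}$. On every prefix of the epoch,
$$\max\Big\{\sum b_t(y_t-z_t),\ \sum b_tg_t\Big\}\le\frac{4096R_M^2\sigma_k^2}{D^{(0)}}\le B_1\sigma_k. \tag{11}$$

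**The good event.** In every epoch $k$ we require the following.

- Lemma 7 holds for all stages.
- If Select is called, Theorem 1 holds for $(\mathbb A_i,\Pi')$ and for $(\mathbb A_0,\{\hat\pi_k\})$.
- Before Select is called, the prefix sums of $r_t(\hat\pi_k)-y_t$ are at most $\sigma_k$.
- Where defined, the prefix sums of $y_t-\mu_t(\pi_t^{\rm in})$, of $z_t-\mu_t(\pi_t^{\rm ch})$, and of $r_t(\pi_\star)-\mu_t(\pi_\star)$ are at most $\sigma_k$ in absolute value.

The last two items are seven applications of Lemma 12. The total failure probability is at most
$$\sum_k\big(5k+(4k+2)+7\big)e^{-L_k}\le\sum_k\frac{9\delta}{16(k+1)^2}<\delta .$$
The rest of the argument is deterministic on this event.

### D.2 Adversarial guarantees

**Lemma 8.** For $t$ in epoch $k$, $\mathrm{Reg}(t,\Pi')\le600B_i\sigma_k$. If there is a gap at $\pi_\star\in\Pi'$, the same bound holds for $\mathrm{PseudoReg}(t)$.

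*Proof.* Fix $\pi\in\Pi'$. Let $G_k(t)$ be the sum of $r_s(\pi)-y_s$ over the rounds $s\le t$ of epoch $k$, and let $\bar S_k=S_k\mathbf 1\{\pi\ne\hat\pi_k\}\ge0$. We claim that
$$G_k(t)\le\bar S_k+161B_i\sigma_k, \tag{12}$$
and that at the end of the epoch $\bar S_{k+1}$ may be subtracted from the right side.

If $\pi=\hat\pi_k$, the good event gives the stronger bound
$$G_k(t)\le\sigma_k+160B_1\sigma_k\le161B_1\sigma_k. \tag{13}$$
In this case $\bar S_{k+1}=0$, because either the candidate is still $\pi$ or the credit is reset. If the epoch is unmonitored, Theorem 1 gives (12), and again $\bar S_{k+1}=0$.

It remains to treat a monitored epoch with $\pi\ne\hat\pi_k$. At every moment, $S-S_k$ is the sum of $Z-D/8$ over the stages opened so far. Summing Lemma 7(b) shows that at every moment
$$G_k\le S_k-S. \tag{14}$$
Each round before the call to Select is played with $S\ge0$. So those rounds contribute at most $S_k+1$ in total. The later rounds contribute at most $160B_i\sigma_k$ by Theorem 1. This proves (12). If $\bar S_{k+1}>0$, it equals the final value of $S$, and (14) gives $G_k\le\bar S_k-\bar S_{k+1}$. The claim follows.

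Sum the claim over epochs. The credits telescope, and $\bar S_0=0$. By (11), exploration adds at most $B_1\sigma_l$ in epoch $l$. For $\pi=\pi_\star$, passing from the incumbent's regret to its pseudo-regret adds at most $2\sigma_l$. Both quantities are therefore at most $164B_i\sum_{l\le k}\sigma_l\le600B_i\sigma_k$. ∎

Since $T_k\le t$, this proves the first part of Theorem 2.

### D.3 Stochastic guarantees

Assume gap $\Delta$ at $\pi_\star\in\Pi'$ with corruption $C$, and let $\kappa=2^{18}$. Call epoch $k$

- *early* if $\Delta T_k<\kappa\max\{C,B_i\sigma_k\}$;
- *intermediate* if it is not early and $\Delta T_k<\kappa R_M^2\sigma_k/B_1$;
- *late* otherwise.

Epoch 0 is early. By (10), $\sigma_k/T_k$ is nonincreasing, so the three types occur in this order. A late epoch satisfies
$$\max\{C,F_k\}\le\Delta T_k/64, \tag{15}$$
and in particular it is monitored.

**Lemma 9.** If epoch $k$ is not early, then $\hat\pi_k=\pi_\star$. On every prefix of that epoch, the incumbent's pseudo-regret is at most $163B_1\sigma_k$ and the algorithm's is at most $164B_1\sigma_k$.

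*Proof.* Let $N$ count the rounds before epoch $k$ in which $\pi_t\ne\pi_\star$. The gap condition and Lemma 8 give $\Delta N\le600B_i\sigma_k+C$. Hence
$$N\le601T_k/\kappa<T_k/4\le(T_k-1)/2 .$$
So $\pi_\star$ was played in a strict majority of the previous rounds. The two bounds follow from (13), the good event, and (11). ∎

**Lemma 10.** Let epoch $k$ be late. Then $S_{k+1}\ge\Delta T_{k+1}/16$. If also $S_k\ge\Delta T_k/16$, then Select is not called in epoch $k$, and the pseudo-regret on every prefix of that epoch is at most $2^{16}R_M^2L_k/\Delta$.

*Proof.* Put $e_t=\mu_t(\pi_\star)-\mu_t(\pi_t^{\rm in})$. The challenger never proposes $\pi_\star$, so $g_t\ge\Delta-c_t-e_t$.

Let $I$ be an interval within the epoch. We have $e_t\ge-c_t$, and the prefix sums of $e_t$ are at most $163B_1\sigma$ by Lemma 9. Hence
$$\sum_{t\in I}e_t\le163B_1\sigma+\sum_{t<\min I}c_t,\qquad\text{and so}\qquad\sum_{t\in I}g_t\ge\Delta|I|-C-163B_1\sigma .$$
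On the good event, replacing $g_t$ by $y_t-z_t$ loses at most $4\sigma$. Since $167B_1\sigma\le F/16$,
$$\sum_{t\in I}(y_t-z_t)\ge\Delta|I|-C-F/16. \tag{16}$$

Consider any moment of the epoch, and let $D$ be the current scale. By (16) and Lemma 7(a), the current stage has $Z\ge-C-D/4$. Each completed stage of scale $D'$ added at least $7D'/8$ to the credit, and those scales sum to $D-D^{(0)}$. Therefore
$$S\ \ge\ S_k+\tfrac78\big(D-D^{(0)}\big)-\tfrac18D-\tfrac14D-C\ \ge\ S_k-D^{(0)}+\tfrac12D-C. \tag{17}$$

Now apply (16) to the whole epoch and Lemma 7(a) to each stage. The last scale satisfies
$$\Delta T-C-F/16\le\tfrac52D_{\rm last},$$
so $D_{\rm last}\ge\Delta T/3$ by (15). Since $S_k-D^{(0)}\ge-F$, inequality (17) shows that the final credit is at least $\Delta T/6-F-C\ge\Delta T/8$. By Lemma 9 the candidate does not change. This proves the first claim.

If $S_k\ge\Delta T/16$, then (15) gives $D^{(0)}=S_k\ge2C$. By (17), $S\ge0$ throughout the epoch, so the incumbent is always $\pi_\star$. The pseudo-regret is then $\sum b_tg_t$. By (11), this is at most $4096R_M^2TL/S_k\le2^{16}R_M^2L/\Delta$. ∎

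*Proof of the second part of Theorem 2.* We split the rounds up to $t$ by the type of their epoch.

**Early epochs.** Let $k$ be the last early epoch that has begun by round $t$. By Lemma 8, the early rounds cost at most $600B_i\sigma_k$. Since $\sigma_k^2=T_kL_k$, the definition of an early epoch gives
$$\sigma_k\le\max\Big\{\frac{\kappa B_iL_k}{\Delta},\sqrt{\frac{\kappa CL_k}{\Delta}}\Big\},\qquad T_k\le\kappa^2t_\star L_k .$$
For $x,y\ge1$ we have $\Lambda(xy)\le\Lambda(x)+2\ln y$. Thus $L_k=O(\Lambda(t_\star)+\ln(\kappa^2L_k))$, which forces $L_k=O(\Lambda(t_\star))$. Also $T_k\le t$, so $L_k=O(\Lambda_\star)$. Hence
$$B_i\sigma_k=O\Big(B_i^2\Lambda_\star/\Delta+B_i\sqrt{C\Lambda_\star/\Delta}\Big).$$

**Intermediate epochs.** Here $B_1\sigma_k=B_1T_kL_k/\sigma_k\le\kappa R_M^2L_k/\Delta$. By Lemma 9, each such epoch costs $O(R_M^2L_k/\Delta)$.

**Late epochs.** The first late epoch $k$ costs at most $164B_1\sigma_k\le328B_1\sigma_{k-1}$. Its predecessor is intermediate or is the last early epoch, so one of the two preceding bounds covers this cost. By Lemma 10, every subsequent epoch costs $O(R_M^2L_k/\Delta)$.

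At most $1+\log_2t$ epochs have begun by round $t$, and each has $L_k=O(\Lambda(t))$. Adding the three contributions completes the proof. ∎

## Appendix E. Concentration Lemmas

Both lemmas are standard. Let $(\mathcal G_t)$ be a filtration, let $X_t$ be $\mathcal G_{t+1}$-measurable, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_t]$. We apply the lemmas from a stopping time onward, and set $X_t=0$ after the run or stage in question has ended.

**Lemma 11 (Freedman-type inequality).** Suppose $X_t\le\beta$ with $\beta>0$, and let $0<\eta\le1/\beta$. With probability at least $1-e^{-L}$, for all $n$,
$$\sum_{t\le n}(X_t-\mathbb E_tX_t)\le\eta\sum_{t\le n}\mathbb E_tX_t^2+\frac L\eta .$$
In particular, suppose $\mathbb E_tX_t^2\le v$ and $vT\ge\beta^2L$. Then with the same probability the left side is at most $2\sqrt{vTL}$ for all $n\le T$.

*Proof.* For $x\le1$ we have $e^x\le1+x+x^2$. Hence $\mathbb E_te^{\eta X_t}\le\exp(\eta\mathbb E_tX_t+\eta^2\mathbb E_tX_t^2)$. Apply Ville's inequality to the resulting nonnegative supermartingale. For the second claim take $\eta=\sqrt{L/(vT)}$. ∎

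**Lemma 12 (maximal Azuma–Hoeffding inequality).** Suppose that, given $\mathcal G_t$, each $X_t$ lies in an interval of length $c$. With probability at least $1-e^{-L}$, for all $n\le T$,
$$\sum_{t\le n}(X_t-\mathbb E_tX_t)\le c\sqrt{TL/2}.$$
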